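# Sharp Approximation Rates for ℓ_p-norm Convolution on Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that compare input and kernel through an ℓ_p-distance are universal approximators, but universality does not distinguish one norm from another. We determine how many neurons a single ℓ_p layer needs. For Lipschitz functions of N-point clouds in ℝ^d, N ≥ 3, with monotone activations, accuracy ε requires exactly order ε^{−min(N−2,d)}, ε^{−min(N−1,d)} and ε^{−d} max-pooled neurons for p = 2, 1 and ∞, respectively. Arbitrary activations reduce the cost to order log log(1/ε) when 1 < p < ∞. They only about halve the ℓ_1 exponent on small clouds, and they give ℓ_∞ no gain once N ≥ 5. For functions of smoothness s on a cube, the best approximation exponent over all activations is min{s/(d−1), 2} for ℓ_1 and min{s, d}/(d−1) for ℓ_∞.

## 1 Introduction

A traditional convolution applies an activation to the inner product of an input x and a kernel z. An *ℓ_p neuron* instead computes

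$$x\mapsto u(\|x-z\|_p),\tag{1}$$

where the continuous function u includes the normalization and the activation.

Zhang et al. [1] build point cloud networks from such neurons. Their Theorem 1 makes two assertions for every p. First, ℓ_p layers with max pooling approximate Hausdorff-continuous set functions. Second, one ℓ_p layer and a fully connected layer approximate integrable functions. Neither assertion bounds the size of the network, so their comparison of ℓ_1, ℓ_2 and ℓ_∞ rests on other considerations. We make both assertions quantitative, with matching lower bounds, and find that the answer depends on the norm.

For set functions, the obstacle is that a point can be hidden by the other points of its cloud. On three-point clouds in ℝ³, with monotone activations, the cost is ε^{−1} for ℓ_2, ε^{−2} for ℓ_1 and ε^{−3} for ℓ_∞. This gives a precise meaning to the feature loss that [1] attributes to ℓ_∞.

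For functions on a cube, the obstacle is that ℓ_1 and ℓ_∞ neurons satisfy fixed differential equations outside a thin set. Beyond a threshold, more smoothness therefore does not improve the exponent.

**Contributions.** 1) We find the exact order of the pooling width for p = 1, 2, ∞ with monotone activations, for all N ≥ 3 and d ≥ 2. 2) We find the exact exponents for arbitrary activations, apart from a few values of N listed in Sec. 4. 3) We find the optimal approximation exponents of one ℓ_1 or ℓ_∞ layer, for every smoothness and every L^q error.

## 2 Related Work

**Networks on Sets.** The set-function argument of [1] follows PointNet [2]. Encoding a cloud by its distances to fixed sites is the basis point set method [3], which underlies the elementary bound O(ε^{−d}) below. Wagstaff et al. [4] show that exact max-pooled representation needs at least N channels. Recent rates [5] and dimension lower bounds [6] for Deep Sets concern sum pooling with general encoders. Doubly logarithmic bounds go back to the scrambling orders of Hajnal and Spencer [7], and such a lower bound for monotone set embeddings appears in [8]. Our log log entry is a short application of these classical ideas and serves as a benchmark. To our knowledge, the norm-dependent polynomial exponents are new.

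**Distance-based Neurons.** Chen et al. [9] prove universality of shallow ℓ_1 networks and obtain L² error ε on Lipschitz targets with O(ε^{−d−2}) ReLU neurons. Deep ℓ_∞ networks are universal for 1-Lipschitz functions [10]. With arbitrary activations, the rate n^{−s/(d−1)} is sharp for ridge functions and for Euclidean radial functions, by work of Maiorov [11]; see [12] for ridge functions in all L^q. Theorem 2 treats the corresponding problem for the two polyhedral ℓ_p-norms. Its upper bound discretizes a kernel representation, as in DeVore and Ron [13], using box splines [14] and Frolov's lattices [15].

The second assertion of [1] needs an activation. Its proof applies a density theorem for integrable kernels to the norm itself, which is not integrable. Linear combinations of bare ℓ_1-distances are sums of univariate functions, so they are not dense. We therefore use the form (1) throughout.

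## 3 Methodology

**Notations.** Let d ≥ 2 and Ω = [0,1]^d. Let 𝒳_N be the space of nonempty subsets of Ω with at most N points, with the Euclidean Hausdorff distance d_H. Kernels may lie anywhere in ℝ^d, and no parameter is bounded. Constants may depend on d, N, p and on the indices s, q below, but not on the accuracy or the width.

### 3.1 Universal Approximation on Point Clouds

A network with m pooled neurons is

$$\mathcal P=\rho\circ\Phi,\qquad \Phi(S)=\Big(\max_{x\in S}u_i(\|x-z_i\|_p)\Big)_{i=1}^m,$$

where ρ is continuous. Let m_p(ε) be the least m such that every 1-Lipschitz f: 𝒳_N → ℝ is uniformly within ε of such a network. All parts of the network may depend on f.

Define m_p^{mon}(ε) in the same way, requiring each u_i to be nondecreasing or nonincreasing. This covers bare distances, and normalization followed by ReLU or a sigmoid.

**Theorem 1.** *Let N ≥ 3 and ε → 0. For every p ∈ [1,∞] we have m_p^{mon}(ε) = O(ε^{−d}). Moreover:*

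*(a) With monotone activations,*

$$m_2^{\rm mon}(\varepsilon)\asymp\varepsilon^{-\min(N-2,d)},\qquad m_1^{\rm mon}(\varepsilon)\asymp\varepsilon^{-\min(N-1,d)},\qquad m_\infty^{\rm mon}(\varepsilon)\asymp\varepsilon^{-d}.$$

*(b) With arbitrary activations,*

| Norm | Cloud size | m_p(ε) |
|---|---|---|
| 1 < p < ∞ | N ≥ 3 | ≍ log log(1/ε) |
| p = 1 | 3 ≤ N ≤ 2d | between cε^{−κ} and Cε^{−κ} log log(1/ε), where κ = ⌊(N−1)/2⌋ |
| p = 1 | N > 4⌈d/2⌉ | ≍ ε^{−d} |
| p = ∞ | N ≥ 5 | ≍ ε^{−d} |

*In each upper bound, Φ can be chosen independently of f, and ρ can be one ReLU ℓ_p layer followed by a fully connected layer. The same Φ serves every continuous f, with error at most its modulus of continuity ω_f(ε) plus an arbitrarily small amount. Each lower bound holds for one fixed f.*

The idea for p = 1, 2 is that kernels on the k-dimensional faces of Ω suffice, where k is the exponent. Matching configurations hide a point from any given kernel outside a set of volume O(ε^k). The proof is in Secs. A.1–A.2.

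### 3.2 Approximation by One Layer

For g ∈ L^q(Ω), put

$$E_n(g)_q=\inf_{u_i,z_i}\Big\|g-\sum_{i=1}^n u_i(\|\cdot-z_i\|_p)\Big\|_{L^q(\Omega)}.$$

Let e_n be its supremum over the unit ball of the Besov space B^s_{q,∞}(Ω). This space contains the Sobolev space W^s_q and the Hölder space C^s. Set

$$(\gamma_1,\beta_1)=(2,\ d-2),\qquad(\gamma_\infty,\beta_\infty)=\Big(\frac d{d-1},\ 0\Big).$$

**Theorem 2.** *Let p ∈ {1,∞}, 1 ≤ q ≤ ∞, s > 0 and n ≥ 2.*

*(a) If s < (d−1)γ_p, then e_n ≍ n^{−s/(d−1)}.*

*(b) If s > (d−1)γ_p, then*

$$cn^{-\gamma_p}\le e_n\le Cn^{-\gamma_p}(\log n)^{\beta_p}.$$

*At s = (d−1)γ_p this holds with a larger power of log n.*

*(c) A smooth g satisfies E_n(g)_1 ≥ c_g n^{−γ_p}, with c_g > 0, unless ∂_1²g = ⋯ = ∂_d²g (for p = 1) or ∂_1⋯∂_d g = 0 (for p = ∞).*

There is no such threshold for 1 < p < ∞. Every vector w of dual norm one is the gradient of ‖·‖_p at some unit vector ζ, so

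$$\|x+T\zeta\|_p-T\to w\cdot x\quad\text{uniformly on }\Omega\text{ as }T\to\infty.\tag{2}$$

These neurons therefore inherit the ridge rate O(n^{−s/(d−1)}) on W^s_q for every positive integer s [12, Theorem 1.2]. Theorem 2 is proved in Sec. A.3.

## 4 Limitations and Broader Impact

The lower bounds concern one ℓ_p layer before the pooling or readout. They do not constrain deep encoders. Theorem 1 counts pooled neurons and does not bound the decoder's width.

Part (a) of Theorem 1 does not determine the exponent for p ∉ {1,2,∞}. Part (b) omits N = 3, 4 for ℓ_∞, and N = 2d+1, 2d+2 for ℓ_1 when d is odd. The displayed logarithmic gaps also remain open. The results are theoretical and make no claim about training or energy use.

## 5 Conclusion

All ℓ_p-norms give universal networks, but a single layer has a different cost for different norms. With monotone activations on small clouds, ℓ_1 costs one more power of 1/ε than ℓ_2, while ℓ_∞ already needs a full grid for three points. No choice of activation removes the polynomial cost, or the saturation, of the two polyhedral norms.

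## References

[1] L. Zhang, Y. Zhong, J. Wang, Z. Min, R. Wang, L. Liu. Rethinking 3D convolution in ℓ_p-norm space. NeurIPS, 2024.

[2] C. Qi, H. Su, K. Mo, L. Guibas. PointNet: Deep learning on point sets for 3D classification and segmentation. CVPR, 2017.

[3] S. Prokudin, C. Lassner, J. Romero. Efficient learning on point clouds with basis point sets. ICCV, 2019.

[4] E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, M. Osborne. On the limitations of representing functions on sets. ICML, 2019.

[5] J. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.

[6] A. Syed, A. Nambiar, J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

[7] J. Spencer. Minimal scrambling sets of simple orders. Acta Math. Acad. Sci. Hungar. 22, 1971.

[8] Y. Sverdlov. Improving fine-grained expressivity of graph neural networks. arXiv:2611.20020, Sec. 5.2.

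[9] H. Chen, Y. Wang, C. Xu, C. Xu, C. Xu, T. Zhang. Universal adder neural networks. arXiv:2105.14202.

[10] B. Zhang, T. Cai, Z. Lu, D. He, L. Wang. Towards certifying ℓ_∞ robustness using neural networks with ℓ_∞-dist neurons. ICML, 2021.

[11] V. Maiorov. On best approximation by ridge functions. J. Approx. Theory 99, 1999. On best approximation of classes by radial functions. J. Approx. Theory 120, 2003.

[12] P. Geuchen, P. Salanevich, O. Schavemaker, F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.

[13] R. DeVore, A. Ron. Approximation using scattered shifts of a multivariate function. Trans. Amer. Math. Soc. 362, 2010.

[14] C. de Boor, K. Höllig, S. Riemenschneider. *Box Splines*. Springer, 1993.

[15] K. Frolov. Upper error bounds for quadrature formulas on function classes. Dokl. Akad. Nauk SSSR 231, 1976.

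[16] J. Beck, T. Fiala. "Integer-making" theorems. Discrete Appl. Math. 3, 1981.

[17] P. Erdős. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51, 1945.

# Appendix

## A Additional Theoretical Analysis

### A.1 Proof of Theorem 1: Lower Bounds

Fix a set V of at most N−1 nonzero vectors, and define the 1-Lipschitz function

$$f(S)=\min\{d_H(S,T):T\in\mathcal X_{|V|}\}.\tag{3}$$

For x ∈ [1/4,3/4]^d and small δ, put S_x = x + δV. Then f(S_x) = 0. Also f(S_x ∪ {x}) ≥ cδ, because two of these |V|+1 points share a nearest point in any T.

Say that a neuron *sees* x if its pooled values on S_x and S_x ∪ {x} differ. Suppose every neuron sees a set of volume O(δ^k). If m < c′δ^{−k}, some x is seen by no neuron, and the error is at least cδ/2. Taking δ to be a large multiple of ε gives m ≳ ε^{−k}.

It remains to choose V. Write w = x − z.

**Monotone activations.** We take V with 0 ∈ conv V. By convexity of the norm, a nondecreasing activation sees nothing. A nonincreasing one sees x only if

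$$\|w+\delta v\|_p>\|w\|_p\quad\text{for all }v\in V.\tag{4}$$

- For p = 2, let k = min(N−2,d). Let V be the k+1 vertices of a regular simplex centered at 0 in the first k coordinates. Then (4) reads 2w·v > −δ|v|² for all v, which forces |w_j| ≤ Cδ for j ≤ k.
- For p = 1, let k = min(N−1,d) and V = {e_1−e_2, e_2−e_3, …, e_k−e_1}. If |w_j| ≥ δ for some j ≤ k, one of these moves lowers |w_j| by δ and raises one other absolute value by at most δ. So (4) forces |w_j| < δ for all j ≤ k.
- For p = ∞, let V = {±e_1}. One sign gives |w_1 ± δ| ≤ max(|w_1|,δ). So (4) forces ‖w‖_∞ < δ, and k = d.

**Arbitrary activations.** Now x is seen only if ‖w+δv‖_p ≠ ‖w‖_p for all v ∈ V.

For p = ∞, take V = {±e_1, ±e_2}. Suppose ‖w‖_∞ ≥ δ is attained at coordinate l, and choose j ∈ {1,2}∖{l}. Moving w_j by δ toward zero leaves the norm unchanged. Thus k = d.

For p = 1, call {±e_i ± e_j} a *block*. If |w_i| ≥ δ, moving w_i toward zero and w_j away from zero preserves the norm. Hence a block in V forces |w_i|, |w_j| < δ at every seen point. Using ⌈d/2⌉ blocks that cover all coordinates gives k = d.

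For N ≤ 2d we have κ < d. Use ⌊κ/2⌋ disjoint blocks on the first coordinates. If κ is odd, add the two vectors e_κ ± e_{κ+1}. One of them preserves the norm unless |w_κ| < δ or |w_{κ+1}| < δ. This gives k = κ with 2κ ≤ N−1 vectors.

Finally, for any p, place 2^{2^m}+1 equally spaced points on an edge of Ω. By the Erdős–Szekeres theorem, a sequence of length r²+1 has a weakly monotone subsequence of length r+1. Applying this m times gives three points along which all m neurons are monotone. Deleting the middle point does not change Φ. For the target (3) with 𝒳_2 in place of 𝒳_{|V|}, the error is at least c·2^{−2^m}. Hence m ≳ log log(1/ε). ∎

### A.2 Proof of Theorem 1: Upper Bounds

Say that Φ *resolves* δ if Φ(S) = Φ(S′) implies d_H(S,S′) ≤ δ.

In that case, compactness gives τ > 0 such that |Φ(S)−Φ(S′)| < τ implies d_H(S,S′) ≤ 2δ. Cover Φ(𝒳_N) by finitely many open τ-balls with centers Φ(S_l), and take a subordinate partition of unity χ_l with compact supports. Then ρ = Σ f(S_l)χ_l has error at most ω_f(2δ).

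Convolve ρ with a normalized kernel (h−‖·‖_p)_+ and take a Riemann sum. This replaces ρ by a ReLU ℓ_p layer and a fully connected layer, with arbitrarily small uniform error. So it suffices to resolve δ = ε/4.

For every p, kernels on a cδ-net of Ω with u(t) = −t resolve δ, using O(δ^{−d}) neurons. This proves all upper bounds with exponent d.

For the remaining cases, let Σ_k be the set of points of Ω with at most k coordinates outside {0,1}. It has an h-net of size O(h^{−k}).

#### The ℓ_2-norm with monotone activations

Let k = N−2 < d and u(t) = −t. Take a δ/4-net of Σ_k. Within δ/8 of each net point place dN²+1 kernels, no d+1 of them on a hyperplane.

Suppose Φ(S) = Φ(S′) and x ∈ S has distance greater than δ from S′. Let x+v_1, …, x+v_r be the points of S at distance at least δ from x, so r ≤ k+1. The polytope

$$\{z\in\Omega:(z-x)\cdot v_i=0\text{ for }i\le\min(r,k)\}$$

contains x, and its vertices lie in Σ_k. Choose a vertex z*, minimizing (z−x)·v_{k+1} if r = k+1. Then (z*−x)·v_i ≤ 0 for all i. For |z−z*| < δ/2,

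$$|z-x-v_i|^2-|z-x|^2>|v_i|^2-\delta|v_i|\ge0 .$$

So a nearest point of S to z is within δ of x, and is not in S′.

One whole group of kernels lies in this ball. Each of them is equally far from S and S′, so it lies on the bisector of two distinct points, one from each cloud. There are at most N² such hyperplanes, and together they contain at most dN² kernels of the group. This is a contradiction.

#### Two separation lemmas for the ℓ_1-norm

Write R_z(S) = {‖x−z‖_1 : x ∈ S}. The first lemma uses vertex rounding in the manner of Beck and Fiala [16].

**Lemma 1.** *Let N ≥ 3 and S, S′ ∈ 𝒳_N. If min R_z(S) = min R_z(S′) for all z ∈ Σ_{N−1}, then S = S′.*

*Proof.* Suppose x ∈ S∖S′, and put V = S′−x. We claim that

(∗) |S′| = N, and in each coordinate at most one point of S′ lies strictly above x and at most one lies strictly below x.

Let η ∈ [−1,1]^d, and let A be a set of coordinates with |η_j| = 1 for j ∉ A. Define z ∈ Σ_{|A|} by z_j = x_j on A and z_j = (1−η_j)/2 elsewhere. For v ∈ V,

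$$\|x+v-z\|_1-\|x-z\|_1=\eta\cdot v+\sum_{j\in A}(|v_j|-\eta_jv_j).\tag{5}$$

By hypothesis, (5) cannot be positive for all v when |A| ≤ N−1.

Take a vertex η of the polytope Q = {η ∈ [−1,1]^d : η·v ≥ 0 for all v ∈ V}, and put A_0 = {j : |η_j| < 1}. Call v *slack* if η·v > 0. Otherwise call v *flat* if it vanishes on A_0, and *tight* if it does not. Since η is a vertex, the restrictions of the tight vectors span ℝ^{A_0}. So |A_0| is at most the number of tight vectors.

Each flat v has a coordinate with η_jv_j < 0. Form A by adding one such coordinate to A_0 for each flat v. Then (5) is positive for every v, and |A| ≤ |V| − #slack. Therefore |V| = N, and no vertex of Q has a slack vector.

It follows that η·v ≥ 0 for all v implies η·v = 0 for all v. Hence Q = −Q, and by Stiemke's theorem of the alternative, Σλ_v v = 0 with all λ_v > 0.

If A_0 were nonempty, the restrictions of the tight vectors would be linearly dependent, giving |A| ≤ N−1. So A_0 is empty and all vectors are flat. If two vectors had the same strict sign in a coordinate j, then for η or −η that coordinate would serve both, again giving |A| ≤ N−1. This proves (∗).

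Since N ≥ 3, (∗) makes x_j the second largest j-th coordinate in S′, counted with multiplicity. Thus S∖S′ = {x}. As |S′| = N, the set S′∖S is nonempty, and by symmetry it is a single point y. In particular there is t ∈ S ∩ S′.

Interchanging the clouds if necessary, choose j with x_j < y_j. Property (∗) for x gives t_j ≤ x_j, and (∗) for y gives t_j ≥ y_j. This is a contradiction. ∎

**Lemma 2.** *Let N ≥ 3, κ = ⌊(N−1)/2⌋ and S, S′ ∈ 𝒳_N. If R_z(S) = R_z(S′) for all z ∈ Σ_κ, then S = S′.*

*Proof.* Suppose x ∈ S∖S′, and put V = S′−x. For η ∈ {±1}^d, say that a set A of coordinates *repairs* η if every v ∈ V with η·v = 0 has some j ∈ A with η_jv_j < 0.

*Step 1: every repairing set has more than κ elements.* Take A minimal. Put z_j = (1−η_j)/2 off A, and z_j = x_j − η_jt_j on A, with small t_j > 0. By minimality, each j ∈ A has η_jv_j < 0 for some v, so z ∈ Σ_{|A|}.

A coordinate j ∈ A contributes η_jv_j to ‖x+v−z‖_1 − ‖x−z‖_1 if η_jv_j ≥ 0. Otherwise it contributes |v_j| − 2t_j. So each of these differences is either a nonconstant affine function of t or the nonzero constant η·v. For generic t none vanishes, and ‖x−z‖_1 ∉ R_z(S′). Hence |A| > κ.

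*Step 2: the structure of V.* Let b(η) count the v ∈ V with η·v = 0. At most b(η) coordinates repair η, so b(η) ≥ κ+1 ≥ N/2 for every η.

Call a vector *diagonal* if it has exactly two nonzero coordinates, of equal modulus. For uniform η and v with r nonzero coordinates, Erdős's bound [17] is

$$\Pr(\eta\cdot v=0)\le2^{-r}\binom r{\lfloor r/2\rfloor}.$$

This is at most 3/8 for r ≥ 3. Checking r = 1, 2 directly, the probability is always at most 1/2, with equality only for diagonal v.

Averaging over η shows that N is even, |S′| = N, every v ∈ V is diagonal, and b ≡ N/2. For diagonal v with support {i,j}, the indicator of η·v = 0 is (1 − sgn(v_iv_j)η_iη_j)/2. Since b is constant, each v ∈ V has a perpendicular partner in V with the same support.

These conclusions hold for every point of the symmetric difference, relative to the other cloud.

*Step 3: contradiction.* Since |S′| = N, there is y ∈ S′∖S. Hence |S| = N ≥ 4, and all vectors of S−y are diagonal. Let y′−x be a partner of y−x, with support {i,j}. Then y′−y is nonzero and not diagonal. So y′ ∉ S, and all vectors of S−y′ are diagonal too.

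The plane x + span(e_i,e_j) contains only two points that differ diagonally from both y and y′. So some t ∈ S lies outside it. The vectors t−y and t−y′ have a common nonzero entry outside {i,j}, and each has one further entry of the same modulus. Their difference is not diagonal, so these further entries occupy the same coordinate l. Thus y′−y is a nonzero multiple of e_l.

Two distinct diagonal vectors that agree outside coordinate l have opposite l-th entries. So every point of S has l-th coordinate (y_l+y′_l)/2 ≠ y_l. For the vectors S−y, the set {l} therefore repairs any η with the appropriate sign η_l. Since κ ≥ 1, this contradicts Step 1. ∎

#### The ℓ_1-norm: passing to finitely many kernels

Regard S and S′ as N-tuples, with repetitions allowed. Let F(S,S′) be either of

$$\max_{z\in\Sigma_{N-1}}|\min R_z(S)-\min R_z(S')|,\qquad \max_{z\in\Sigma_\kappa}d_H(R_z(S),R_z(S')).$$

Let H be the Hausdorff distance for the ℓ_1-norm. Both F and H are continuous. Both are piecewise affine with finitely many pieces, since the variable z can be removed by Fourier–Motzkin elimination.

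Triangulate Ω^{2N} so that both are affine on each simplex. By Lemma 1 or 2, F = 0 implies H = 0. So H ≤ CF at the finitely many vertices, and therefore everywhere.

The expressions being maximized are 2-Lipschitz in z for the ℓ_1-norm. Hence there is a cδ-net of the relevant skeleton with the following property: whenever d_H(S,S′) > δ, the expression exceeds c′δ at some net point.

In the first case, the activation u(t) = −t gives the monotone bound O(δ^{−(N−1)}). In the second case, apply the next lemma at each of the O(δ^{−κ}) kernels.

**Lemma 3.** *On an interval of length O(1), there are O(log log(1/h)) continuous functions whose maxima distinguish any two nonempty sets of at most N points at Hausdorff distance greater than 2h.*

*Proof.* We use the Hajnal–Spencer theorem [7]: for fixed r, there are O(log log n) linear orders on n items such that any item is above any r other items in at least one order.

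Apply it with r = 2N to the intervals [2ih,(2i+1)h]. For each order, let u equal the rank of each interval on that interval, and interpolate linearly in the gaps. Do the same with the intervals shifted by h.

Suppose a point a of one set is farther than 2h from the other set. In one of the two families, a lies in an interval. At each point of the other set, u is a convex combination of the ranks of at most two other intervals. Some order puts the interval of a above all of these, and the two maxima then differ. ∎

#### Arbitrary activations for 1 < p < ∞

As in the classical Rényi–Heppes projection argument, take (d−1)N+1 vectors w of dual norm one, any d of them independent. There is c > 0 such that, for each v ≠ 0, at most d−1 of them satisfy |w·v| < c|v|.

If x ∈ S is farther than δ from S′, one of these vectors therefore has |w·(x−y)| ≥ cδ for all y ∈ S′. By (2), each w can be replaced by a distant kernel while keeping separation cδ/2. Applying Lemma 3 at each kernel gives O(log log(1/δ)) neurons. This completes the proof of Theorem 1. ∎

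### A.3 Proof of Theorem 2

Write γ = γ_p and β = β_p, and let P denote a sum of neurons.

#### Lower bounds

Put L = ∏_{i<j}(∂_i²−∂_j²) for p = 1, and L = ∂_1⋯∂_d for p = ∞.

Off the coordinate lines through z, two coordinates i, j of x−z are nonzero. An ℓ_1 neuron is then locally constant along e_i+e_j or e_i−e_j. Off the lines through z with directions (±1,…,±1), some coordinate of x−z has nonmaximal modulus. An ℓ_∞ neuron is then locally independent of that coordinate.

Thus, for n neurons, LP = 0 in distributions outside O(n) lines. Divide Ω into open cubes of side h. Each line meets O(1/h) of them. For a suitable h ≍ n^{−1/(d−1)}, at least half of the cubes meet no line.

Fix a nonzero ψ ≥ 0 in C_c^∞((0,1)^d), and let G be the periodic extension of L*ψ, which is nonzero. The function g(x) = ch^sG(x/h) lies in the Besov unit ball, since its derivatives of order r are O(ch^{s−r}).

On a cube Q meeting no line, P is orthogonal to G(x/h). Testing g−P against this function gives ∫_Q|g−P| ≳ h^{s+d}. Summing over these cubes gives e_n ≳ n^{−s/(d−1)}.

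For (c), let L′ be a homogeneous constant-coefficient operator of order r, and suppose |L′g| ≥ c on a fixed subcube. If L′P = 0 on a cube Q of side h inside it, testing L′(g−P) against the rescaled ψ gives ∫_Q|g−P| ≳ h^{r+d}.

- For p = ∞, take L′ = L and h ≍ n^{−1/(d−1)}.
- For p = 1, take L′ = ∂_i²−∂_j². It annihilates P outside 2n coordinate hyperplanes, so take h ≍ 1/n.

In both cases at least half of the small cubes qualify, and the error is at least c_g n^{−γ}. This proves (c) and the lower bound in (b).

#### A compactly supported kernel

Use the following data, with t_+^0 = 1_{t>0}.

| | e | π(x) | Ξ | φ(t) |
|---|---|---|---|---|
| p = 1 | e_d | x_d − Σ_{j<d} \|x_j\| | {e_d ± e_j : j < d} | t_+^{d−2}/(2^{d−1}(d−2)!) |
| p = ∞ | (1,…,1) | min_j x_j | {e_1,…,e_d} | t_+^0 |

In both cases π(x+te) = π(x)+t. On any bounded set, ‖x−z−Te‖_p = T − π(x−z) for large T. So every continuous function of π(x−z) is an ℓ_p neuron there.

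The function φ∘π is the convolution of the ray measures ∫_0^∞ δ_{tv} dt, v ∈ Ξ. This is immediate for p = ∞. For p = 1, take the Laplace transform in x_d and the Fourier transform in the other variables: both sides give ∏_{j<d}(τ²+ξ_j²)^{−1}.

Let T_v denote translation by v. Then B = ∏_{v∈Ξ}(I−T_v)(φ∘π) is the compactly supported box spline [14] with

$$\hat B(\xi)=\prod_{v\in\Xi}\frac{1-e^{-iv\cdot\xi}}{iv\cdot\xi},\qquad |\hat B(\xi)|\lesssim a(\xi):=\prod_{v\in\Xi}(1+|v\cdot\xi|)^{-1}.$$

**Lemma 4.** *There is a full-rank lattice Γ_0 in e^⊥ such that, for M ≥ 1 and Γ = M^{1/(d−1)}Γ_0,*

$$\sum_{\lambda\in\Gamma\setminus0}a(\lambda)\lesssim M^{-\gamma}(\log2M)^\beta.$$

*Proof.* For p = 1 we have a(λ) = ∏_{j<d}(1+|λ_j|)^{−2}. Following [15], let Γ_0 be the embedded ring of integers of a totally real field of degree d−1. Every nonzero λ ∈ Γ then has ∏_{j<d}|λ_j| ≥ M. So an axis-parallel box of volume less than M contains at most one point of Γ.

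Consider the block 2^{l_j} ≤ 1+|λ_j| < 2^{l_j+1}, and put l = Σl_j. It contains nonzero lattice points only if 2^l ≳ M, and then it contains O(2^l/M) of them. The sum is therefore at most

$$C\sum_{2^l\gtrsim M}(l+1)^{d-2}\,\frac{2^l}{M}\,4^{-l}\lesssim M^{-2}(\log 2M)^{d-2}.$$

For p = ∞, fix (d−1)/d < θ < 1. At a nonzero point of e^⊥ at most d−2 coordinates vanish, and they are independent linear forms on e^⊥. So ∏_{j≤d}|λ_j|^{−θ} is integrable on the unit sphere of e^⊥.

Let Γ_0 be a uniformly random rotation of a copy of ℤ^{d−1}. Then

$$\mathbb E\sum_{\lambda\in\Gamma_0\setminus0}\prod_j|\lambda_j|^{-\theta}=C\sum_{\nu\in\mathbb Z^{d-1}\setminus0}|\nu|^{-\theta d}<\infty.$$

Since ℓ^θ ⊂ ℓ^1, some rotation has Σ∏|λ_j|^{−1} < ∞. Scaling gives the factor M^{−d/(d−1)}. ∎

**Lemma 5.** *Let G ∈ L^q(ℝ^d) be real with Fourier support in the unit ball, and let K, M ≥ 1. Some sum P of O(MK^{d−1}) neurons satisfies*

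$$\|G-P\|_{L^q(K\Omega)}\lesssim M^{-\gamma}(\log2M)^\beta\|G\|_q.$$

*Proof.* The transform of B has no zeros on |ξ| ≤ 2. Hence G = B∗w, where w is the convolution of G with a fixed real Schwartz function.

Let W(x) be the supremum of |∂^αw| over |α| ≤ 3d+1 and over the unit neighborhood of x − supp B. Then W is bounded by the convolution of |G| with a fixed integrable function, so ‖W‖_q ≲ ‖G‖_q.

For y ∈ e^⊥, define

$$F_x(y)=|e|\int_{\mathbb R}B(x-y-te)\,w(y+te)\,dt.$$

This function is continuous and compactly supported. For λ ∈ e^⊥,

$$\hat F_x(\lambda)=\int_{\mathbb R^d} B(x-x')w(x')e^{-i\lambda\cdot x'}dx',\qquad \hat F_x(0)=G(x).$$

Multiply w by a smooth cutoff equal to one on x − supp B and supported in its unit neighborhood. The product has Fourier transform O(W(x)(1+|ξ|)^{−3d−1}). Since a(λ−ξ) ≲ (1+|ξ|)^{2d}a(λ), we obtain

$$|\hat F_x(\lambda)|\lesssim W(x)a(\lambda).$$

Let Λ = {z ∈ e^⊥ : λ·z ∈ 2πℤ for all λ ∈ Γ}. By Poisson summation,

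$$P(x):=\operatorname{covol}(\Lambda)\sum_{z\in\Lambda}F_x(z)=G(x)+\sum_{\lambda\in\Gamma\setminus0}\hat F_x(\lambda).$$

The series converges absolutely by Lemma 4, which also gives the error bound.

For x ∈ KΩ, only O(MK^{d−1}) points z and only |t| ≤ CK contribute. Truncate the integral to this range and expand B. Each F_x(z) becomes a signed sum of 2^{|Ξ|} translates of u_z∘π, where

$$u_z(\sigma)=|e|\int_{|t|\le CK}\varphi(\sigma-t)\,w(z+te)\,dt$$

is continuous. Each of these terms is a neuron on KΩ. ∎

#### Summation over scales

By extension and Littlewood–Paley decomposition, every g in the Besov unit ball equals Σ_{j≥0} g_j on Ω, where g_j has Fourier support in |ξ| ≤ 2^{j+1} and ‖g_j‖_q ≲ 2^{−js}.

Put r = d−1. After rescaling, Lemma 5 approximates g_j with O(M_j2^{jr}) neurons and error

$$O\big(2^{-js}M_j^{-\gamma}(\log2M_j)^\beta\big).$$

If s < rγ, choose s/γ < b < r. Take M_j = 2^{(J−j)b} for j ≤ J, and discard the other terms. The geometric sums give O(2^{Jr}) neurons and error O(2^{−Js}). This proves (a).

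If s > rγ, choose r < b < s/γ. Take M_j = n2^{−jb} as long as this is at least one. The cost is O(n), and the approximation error is O(n^{−γ}(log n)^β). The discarded terms contribute O(n^{−s/b}) = O(n^{−γ}).

If s = rγ, the same choice with b = r uses O(n log n) neurons and has error O(n^{−γ}(log n)^{β+1}). This proves (b). ∎
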